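\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Tr}{\mathsf{tr}}
\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\Qstat}{\mathsf{Qstat}}
\newcommand{\PRF}{\mathsf{PRF}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\negl}{negl}

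\begin{document}

\title{On the Amount of Entanglement Needed for Efficient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam, Havl\'i\v{c}ek and Schatzki asked whether learning Boolean functions from quantum examples requires entangled measurements, and proved that such measurements reduce the number of examples at most polynomially. We prove that \emph{polynomial-time} learning does require them, and can require any polynomial amount of entanglement. Our first three results concern classes of polynomial-size circuits on $n$ bits under the uniform distribution. They assume only that quantum-secure one-way functions exist.

\vspace{2mm}
\textbf{Entangled versus separable measurements.} For every constant $k\geq1$, there is a class that is efficiently $\PAC$ learnable from the statistics of $(k+1)$-copy measurements, on which no efficient learner using $k$-copy measurements does noticeably better than guessing.

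\vspace{2mm}
\textbf{A sharp threshold at every polynomial.} There are classes with a threshold $S^\star$, as large a polynomial in $n$ as we like, that are efficiently learnable with $S^\star+n$ qubits of quantum memory and not even weakly learnable with $(1-o(1))S^\star$ qubits. Hardness persists with unlimited local memory and two-way classical communication, provided that at most $(1-o(1))S^\star$ ebits cross each cut of the sample.

\vspace{2mm}
\textbf{Entanglement versus accuracy.} For one fixed class, the least error achievable in polynomial time with $S$ qubits of memory is $\Theta(n/S)$, for every polynomial $S\geq 2n$.

\vspace{2mm}
\textbf{Further applications.} Relative to a random oracle we obtain an unconditional exponential separation for \emph{exact} learning. We also separate quantum from classical examples using any quantum-secure one-way function, and show that our learners tolerate classification noise.
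\end{abstract}

\section{Introduction}

A learner that receives quantum data has a choice that a classical learner never faces. It can measure each sample as it arrives, or it can keep samples coherent and measure them together. The second option is far more expensive, so quantum learning theory has put much effort into finding out when it pays. For testing and estimation, the saving in samples can be exponential~\cite{CCHLa}.

The oldest problem in the area has behaved differently. In the model of Bshouty and Jackson~\cite{BJ}, an unknown function $f:\bits^n\to\bits$ from a concept class $\Cc$ is to be learned from \emph{quantum examples}
\[
\ket{\psi_f}=\frac1{\sqrt{2^n}}\sum_{x\in\bits^n}\ket{x,f(x)}.
\]
The standard algorithms for parities, juntas and DNF formulas measure one example at a time, and even work in the quantum statistical query ($\QSQ$) model~\cite{AGY}. Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS} gave a general reason to expect little from entanglement here. A class that can be exactly learned from $T$ examples by any measurement can be exactly learned from $O(nT^2)$ examples by separable measurements. Later work points the same way. Pelecanos et al.~\cite{PSTW} knew of only one tomographic task on pure states with an advantage for entangled measurements, namely learning stabilizer states, and Bittel et al.~\cite{BEGMS} have since removed that advantage using adaptivity.

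The separable learner of~\cite{AHS}, however, searches through the whole concept class. It therefore says nothing about which classes are learnable in Valiant's sense, that is, in polynomial time. This leaves two questions.
\begin{quote}
\textbf{\emph{1.}} \emph{Can every efficiently learnable function class be learned efficiently with separable measurements?}

\textbf{\emph{2.}} \emph{If not, is some fixed budget always enough, such as two-copy measurements or $n^{10}$ qubits of quantum memory?}
\end{quote}

\subsection{Main results}

We answer both questions negatively. Results~\ref{res:k}--\ref{res:acc} assume that quantum-secure one-way functions exist, and all their concepts are circuits of polynomial size. Some assumption is unavoidable. If $\mathsf{NP}\subseteq\mathsf{BQP}$, any such class can be learned by measuring the examples in the computational basis and finding a consistent small circuit.

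\paragraph{Entangled versus separable measurements.} Our first result says that each additional copy in a joint measurement makes new classes efficiently learnable. The case $k=1$ answers Question~1.

\begin{result}\label{res:k}
For every constant $k\geq 1$ there is a class that can be learned to error $\eps$ in time $\poly(n,1/\eps)$ from statistical queries on $k+1$ copies, while every polynomial-time learner using $k$-copy measurements has error at least $1/2-\negl(n)$.
\end{result}

\paragraph{A sharp threshold at every polynomial.} A learner with a persistent quantum memory can do much more than measure small blocks. With $O(n)$ qubits it can already reflect about $\ket{\psi_f}$~\cite{LMR}, and so act coherently on any polynomial number of examples. We prove lower bounds against a still larger family. Say that a learner \emph{uses $S$ ebits} if, for every $t$, it can be simulated by one party holding the first $t$ examples and another holding the rest, who share $S$ EPR pairs and may talk classically as much as they like. A learner with $S$ qubits of memory uses $S$ ebits.

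\begin{result}\label{res:thr}
Let $w(n)\geq2$ be even, polynomially bounded and efficiently computable, and let $S^\star=wn/8$. There is a class that can be learned to error $\eps$ in time $\poly(n,1/\eps)$ with $S^\star+n$ qubits of memory, while every polynomial-time learner using at most $\big(1-\frac{8\log^2n}{n}\big)S^\star$ ebits has error at least $1/2-\negl(n)$.
\end{result}

This answers Question~2. The restricted learner may run any polynomial-time quantum computation on its classical data, so the only resource it lacks is entanglement between examples. Taking $w=10k$ also gives, for every polynomial $k(n)$, an efficiently learnable class that defeats $k$-copy measurements.

\paragraph{Entanglement versus accuracy.} In Result~\ref{res:thr} the class depends on the budget. One class can also serve for all budgets.

\begin{result}\label{res:acc}
There is a class, learnable in time $\poly(n,1/\eps)$, such that the following holds for every polynomial $S(n)\geq 2n$. Error $n/S$ is achievable in polynomial time with $S$ qubits of memory, and every polynomial-time learner using $S$ ebits has error at least $n/(16S)-\negl(n)$.
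\end{result}

\paragraph{Comparison with earlier hierarchies.} Chen, Cotler, Huang and Li~\cite{CCHLb} separated $k$-copy from $\poly(k,n)$-copy measurements for a testing problem on mixed states. N\"oller et al.~\cite{NTGK} and Ye, Liu and Deng~\cite{YLD} found estimation problems in which one more copy saves exponentially many samples. Tradeoffs for memories of at most $n$ qubits appear in~\cite{CCHLa,AS}. The closest work is the recent preprint~\cite{Mem}, which proves a memory hierarchy for testing local-unitary equivalence of pure states that arrive one after another. We do not claim the existence of a memory hierarchy for testing as new. In a different model, where the concepts are measurements, Das and Magner~\cite{DM} show a sample advantage for entangled learning rules.

All of these are lower bounds on the number of samples. No such bound could give our results, because polynomially many classical examples already determine a polynomial-size circuit to any inverse-polynomial error. To our knowledge, no superpolynomial advantage of entangled over separable measurements was known for learning a Boolean function class from quantum examples.

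\subsection{Further applications}

\emph{Exact learning.} The theorem of~\cite{AHS} is about identifying the concept exactly. Relative to a random oracle, we give a class that can be identified exactly in polynomial time with $S^\star+n$ qubits of memory. With $0.99S^\star$ qubits, even predicting it with constant advantage takes $2^{\Omega(n)}$ examples or oracle queries. This needs no assumption, and shows that their simulation has no efficient version that relativizes.

\emph{Quantum versus classical examples.} Quantum examples are known to make certain conjecturally hard problems easy, such as learning with errors~\cite{GKZ}. Chen~\cite{Che} gave an oracle separation between the two kinds of examples for generating distributions. Our results separate them for $\PAC$ learning Boolean functions, with quantum computation on both sides, from any quantum-secure one-way function.

\emph{Classification noise.} Our learners also work in the noise model considered in~\cite{AHS}, with an overhead polynomial in $1/(1-2\eta)$ at a known noise rate $\eta$.

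\subsection{Proof overview}

\paragraph{Hiding one bit.} Take a $4$-regular bipartite graph. Put a bit $c_v$ on each vertex and an independent random function $g_e:\bits^\ell\to\bits$ on each edge, and set
\[
f(v,y_1,\dots,y_4)=c_v\oplus g_{e_1(v)}(y_1)\oplus\dots\oplus g_{e_4(v)}(y_4),
\]
where $e_1(v),\dots,e_4(v)$ are the edges at $v$. Complementing $g_e$ has the same effect as flipping the bits at both ends of $e$. So only the parity $\bigoplus_vc_v$ can be detected, as in Tseitin's formulas~\cite{Tse}. A learner can read this parity by sweeping across the graph, keeping the phase states of the functions $g_e$ for the edges that cross its current position. On the $w\times w$ torus this takes about $w\ell$ qubits.

\paragraph{The lower bound.} Our main technical result, Theorem~\ref{thm:hide}, is unconditional and shows that the sweep is essentially optimal. It has three steps.
\begin{enumerate}
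\item We give each example its own vector $c$ and expand the acceptance probability in the Fourier basis. Each term describes a walk on vertex sets that takes one short step per example. The dependence on the parity is carried by the walks from the empty set to the full set.
\item Every such walk visits a set of medium size, and this set has a large edge boundary. The same observation drives the width lower bounds of Ben-Sasson and Wigderson~\cite{BW}.
\item If $S$ ebits cross the cut at time $t$, then the walks that are at a given set with $b$ boundary edges at that time contribute at most about $2^S(2T/2^{\ell/2})^b$ in total, where $T$ is the number of examples.
\end{enumerate}
A telescoping sum combines the cuts and loses only a factor linear in $T$. Step~3 uses partial transposition, which Harrow~\cite{Har} and Ananth, Gulati and Lin~\cite{AGL} used to bound local measurements on copies of a random state. Here we need a bound that multiplies over the boundary edges, and we obtain it from an exact identity for the partially transposed state.

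\paragraph{From a hidden bit to a learnable class.} To make $f$ learnable we generate the $g_e$ pseudorandomly and hide the key in parities of this kind. Hiding a key under itself would make the security proof circular. We instead use a chain of keys, where a part of the domain of weight $2^{-j}$ uses key $j$ and hides key $j-1$. We borrow this way of breaking the circle from the work of Elbaz, Lee, Servedio and Wan~\cite{ELSW} on learning from random walks. A polynomial-time learner never sees the far end of the chain, and a hybrid argument can start there.

\subsection{Open questions}
$(i)$ Can the separation for exact learning be based on a standard assumption, without an oracle? $(ii)$ Our classes are designed for the purpose. Does a natural circuit class need entangled measurements? $(iii)$ Our classes are easy with classical membership queries. Is there a separation against learners that have these as well? $(iv)$ Does Result~\ref{res:k} hold for polynomially growing~$k$?

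\paragraph{Organization.} Section~\ref{sec:prelim} fixes the models and lists the known results that we use. Section~\ref{sec:lower} proves that the parity is hidden, and Section~\ref{sec:upper} shows how to read it. Section~\ref{sec:sep} proves Results~\ref{res:k}--\ref{res:acc}, and Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $n=8\ell$ is sufficiently large and logarithms are in base two. We write $\psi=\ketbra\psi\psi$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms. For an operator $X$ on several examples, $X^{\Gamma_t}$ is its partial transpose on the first $t$ of them. For a set $A$ of coordinates of a binary vector $c$, let $\chi_A(c)=(-1)^{\sum_{v\in A}c_v}$. Symmetric difference is written $\triangle$. A function is negligible, written $\negl(n)$, if it is $n^{-\omega(1)}$.

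\subsection{Useful theorems}

\begin{fact}\label{fact:close}
If $f$ and $f'$ differ on at most a fraction $p$ of the inputs, then $\psi_f^{\otimes T}$ and $\psi_{f'}^{\otimes T}$ have trace distance at most $\sqrt{2Tp}$.
\end{fact}
\begin{proof}
We have $\langle\psi_f|\psi_{f'}\rangle\geq1-p$, so the distance is at most $\sqrt{1-(1-p)^{2T}}\leq\sqrt{2Tp}$.
\end{proof}

A one-way function is \emph{quantum-secure} if polynomial-size quantum circuits invert it with only negligible probability.

\begin{theorem}[\cite{HILL,GGM,Zha12a,Zha12b}]\label{thm:prf}
If quantum-secure one-way functions exist, there is a polynomial-time computable family $\PRF_K:\bits^n\to\bits$, $K\in\bits^\ell$, with the following property. No polynomial-size quantum circuit making superposition queries distinguishes $\PRF_K$, for uniform $K$, from a uniformly random function with non-negligible advantage. Moreover, unconditionally, $Q$ quantum queries cannot distinguish a $2Q$-wise independent function from a uniformly random one at all.
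\end{theorem}

\begin{theorem}[Reflections from copies~\cite{LMR,KLLOY}]\label{thm:lmr}
Given $O(1/\zeta)$ copies of an unknown $r$-qubit state $\ket\xi$, one can apply $\id-2\ketbra\xi\xi$ to $r$ qubits of an arbitrary state, with error at most $\zeta$ in trace distance and in time $\poly(r,1/\zeta)$. The copies are used one at a time: each undergoes a partial swap with the target and is then discarded.
\end{theorem}

\begin{theorem}[One-way to hiding~\cite{AHU}]\label{thm:o2h}
Let two functions $H,H'$, a set $X$ and a string $\sigma$ have any joint distribution in which $H$ and $H'$ agree outside $X$. Let $\A$ make at most $Q$ quantum queries. Let $p$ be the probability of obtaining an element of $X$ by running $\A^{H'}(\sigma)$ up to a uniformly chosen one of its $Q$ queries and measuring the query input. Then $|\Pr[\A^H(\sigma)=1]-\Pr[\A^{H'}(\sigma)=1]|\leq2Q\sqrt p$.
\end{theorem}

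\subsection{Learning models}

\paragraph{Quantum $\PAC$ learning.} A learner receives copies of $\ket{\psi_f}$ and outputs the description of a circuit $h$. It \emph{learns $\Cc$ to error $\eps$} if, for every $f\in\Cc$, with probability at least $1-2^{-n}$ we have $\Pr_x[h(x)\neq f(x)]\leq\eps$ for uniform $x$.

In lower bounds we allow the learner to be any polynomial-size quantum circuit, and $h$ to be randomized or quantum. There the \emph{error} of the learner means $\Pr[h(x)\neq f(x)]$ over a random concept $f$, a uniform $x$ and all other randomness. Error at least $1/2-\negl(n)$ rules out weak learning in the usual sense. Indeed, a learner can check its hypothesis on further examples, measured in the computational basis, and replace a bad hypothesis by a coin toss.

\paragraph{Learning with restricted measurements.} A \emph{$k$-copy learner} measures consecutive blocks of $k$ examples, adaptively, and keeps only classical data between blocks. For $k=1$ this is learning with separable measurements as in~\cite{AHS}. A learner with \emph{$S$ qubits of memory} receives the examples one at a time and may process each one jointly with its memory, using any workspace. Between two examples it holds at most $S$ qubits and any amount of classical data. A $k$-copy learner needs at most $k(n+1)$ qubits of memory.

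\paragraph{Statistical query learning.} A \emph{$k$-copy $\Qstat$ query} specifies an efficiently measurable observable $O$ on $k$ examples with $\|O\|\leq1$, and a tolerance $\tau$. It returns $\Tr(O\psi_f^{\otimes k})$ up to additive error $\tau$. An efficient learner must have $1/\tau\leq\poly(n,1/\eps)$, so it can be simulated by an efficient $k$-copy learner. The case $k=1$ is the $\QSQ$ model of~\cite{AGY}.

\paragraph{Limited entanglement.} One definition covers all of these restrictions. A bipartite POVM is \emph{separable} if each of its elements is a sum of tensor products of positive semidefinite operators. This includes every protocol of local operations and two-way classical communication.

\begin{definition}
Let $k$ divide $T$. A measurement on $T$ examples is \emph{$(k,S)$-limited} if, for every multiple $t$ of $k$ with $0<t<T$, it can be realized by a separable POVM between the following two systems: the first $t$ examples with one half of $S$ EPR pairs, and the other $T-t$ examples with the other half. A learner is $(k,S)$-limited if the measurement that maps its examples to its output is.
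\end{definition}

The realization need not be efficient and may depend on $t$. A $k$-copy learner is $(k,0)$-limited. A learner that uses $S$ ebits is $(1,S)$-limited. So is a learner with $S$ qubits of memory, since its memory can be teleported across the cut. We use the definition only through the following standard bound.

\begin{lemma}\label{lem:pt}
If $\{M,\id-M\}$ is $(k,S)$-limited, then $\|M^{\Gamma_t}\|\leq2^S$ for $t=0,k,2k,\dots,T$.
\end{lemma}
\begin{proof}
The cases $t=0$ and $t=T$ are immediate. Otherwise let $\Phi$ be the state of the EPR pairs, let $\{N,\id-N\}$ be the separable POVM, and let $\Gamma$ denote transposition of the first system. Separability gives $0\leq N^\Gamma\leq\id$. Also $\Phi^\Gamma$ is $2^{-S}$ times a swap operator, so $\|\Phi^\Gamma\|_1=2^S$. For every operator $X$,
\[
|\Tr(M^{\Gamma_t}X)|=|\Tr(N(X^{\Gamma_t}\otimes\Phi))|=|\Tr(N^\Gamma(X\otimes\Phi^\Gamma))|\leq2^S\|X\|_1.\qedhere
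\]
\end{proof}

\section{Lower bounds for measurements with limited entanglement}\label{sec:lower}

Nothing in this section depends on a computational assumption or on the running time of the measurement.

\subsection{Hiding a parity in a Boolean function}

From now on, a \emph{graph} is a connected $4$-regular bipartite multigraph $G=(V,E)$ on $m\geq4$ vertices, with a proper edge colouring by $\{1,2,3,4\}$. Thus $|E|=2m$. Let $e_p(v)$ be the edge of colour $p$ at $v$. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one endpoint in $A$.

Write an input as $x=(z,y)$, with an \emph{address} $z\in\bits^{4\ell}$ and $y=(y_1,\dots,y_4)\in(\bits^\ell)^4$. A \emph{placement} of $G$ consists of a map $\nu:\bits^{4\ell}\to V\cup\{\bot\}$ and a background function $f_0:\bits^n\to\bits$. Given $c\in\Ft^V$ and functions $g=(g_e:\bits^\ell\to\bits)_{e\in E}$, define
\begin{equation}\label{eq:gadget}
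f_{c,g}(z,y)=\begin{cases}c_v\oplus\bigoplus_{p=1}^4g_{e_p(v)}(y_p)&\text{if }\nu(z)=v\in V,\\ f_0(z,y)&\text{if }\nu(z)=\bot.\end{cases}
\end{equation}
Let $\Delta_G(k,S,T)$ be the supremum of
\[
\Big|\E_g\Tr\big(M\psi_{f_{c,g}}^{\otimes T}\big)-\E_g\Tr\big(M\psi_{f_{c',g}}^{\otimes T}\big)\Big|
\]
over all placements, all $c,c'\in\Ft^V$ and all $(k,S)$-limited measurements $\{M,\id-M\}$. Here $g$ is uniformly random.

\begin{theorem}[The parity is hidden]\label{thm:hide}
Let $a,b$ be integers with $2k\leq a<m$ and $b\geq1$. Suppose that $|\partial A|\geq b$ whenever $a-2k<|A|\leq a$. If $\lambda:=4mT2^{-\ell/2}\leq1/2$, then
\[
\Delta_G(k,S,T)\leq\lambda+32\,T\,m^{2k}\,2^S\lambda^b.
\]
\end{theorem}

The proof occupies the next three subsections. Fix a placement and put $\delta=T2^{-\ell/2}$, so that $\lambda=4m\delta$.

\subsection{From signs to complex phases}

Apply a Hadamard gate to the label of each example. This is a local change of basis, so it does not affect whether a measurement is limited. The amplitude of $\ket{z,y,\beta}$ in an example of $f$ becomes $2^{-(n+1)/2}(-1)^{\beta f(z,y)}$. Call $(z,y,\beta)$ \emph{active at $v$} if $\beta=1$ and $\nu(z)=v\in V$.

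For a family $\omega=(\omega_e(y))_{e\in E,\,y\in\bits^\ell}$ of unit complex numbers, let $\ket{\psi_{c,\omega}}$ be the state with amplitudes
\[
2^{(n+1)/2}\,\langle z,y,\beta|\psi_{c,\omega}\rangle=\begin{cases}(-1)^{c_v}\prod_{p=1}^4\omega_{e_p(v)}(y_p)&\text{if $(z,y,\beta)$ is active at }v,\\(-1)^{\beta f_0(z,y)}&\text{if it is not active}.\end{cases}
\]
The example of $f_{c,g}$ is the case $\omega_e(y)=(-1)^{g_e(y)}$. From now on, $\E_\omega$ refers to independent uniform points on the unit circle. As in the analysis of binary phase states~\cite{BS}, the two choices are almost indistinguishable.

\begin{lemma}\label{lem:phase}
For every $c$ and every $0\leq M\leq\id$, we have $\big|\E_g\Tr(M\psi_{f_{c,g}}^{\otimes T})-\E_\omega\Tr(M\psi_{c,\omega}^{\otimes T})\big|\leq6\delta$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the basis states in which, for each $p$, the $T$ examples have pairwise distinct blocks $y_p$. The amplitude of such a basis state contains each variable $\omega_e(y)$ at most once. For two \emph{sets} of variables, the product over the first set times the conjugate of the product over the second has expectation $1$ if the sets are equal and $0$ otherwise. This is true both for signs and for phases. So the two averaged states agree after conjugation by~$\Pi$.

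Each vector $\ket\Psi=\ket{\psi_{c,\omega}}^{\otimes T}$ has amplitudes of equal modulus. Hence $\|(\id-\Pi)\ket\Psi\|^2\leq4\binom T22^{-\ell}\leq2\delta^2$. Replacing $\ket\Psi$ by $\Pi\ket\Psi$ therefore changes $\langle\Psi|M|\Psi\rangle$ by at most $2\sqrt2\,\delta$. Doing so for both ensembles costs $4\sqrt2\,\delta\leq6\delta$.
\end{proof}

For $s\in\Ft^E$, define $Ds\in\Ft^V$ by $(Ds)_v=\sum_{e\ni v}s_e$. Let $s\cdot\omega$ be obtained from $\omega$ by multiplying each $\omega_e$ by $(-1)^{s_e}$. Directly from the definitions,
\begin{equation}\label{eq:gauge}
\ket{\psi_{c+Ds,\,\omega}}=\ket{\psi_{c,\,s\cdot\omega}},\qquad\chi_A(Ds)=\chi_{\partial A}(s).
\end{equation}

\subsection{The bound for a single cut}

We now shift $c$ by $Ds$ on one side of a cut only. The next lemma says that, after partial transposition, the Fourier coefficients of the state as a function of $s$ decay exponentially with their degree.

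\begin{lemma}\label{lem:cut}
Fix $c^1,\dots,c^T\in\Ft^V$ and $0\leq t\leq T$. For $s\in\Ft^E$ let
\[
\rho_s=\E_\omega\Big[\bigotimes_{q\leq t}\psi_{c^q+Ds,\,\omega}\otimes\bigotimes_{q>t}\psi_{c^q,\,\omega}\Big].
\]
Then for every $B\subseteq E$ and uniformly random $s$,
\[
\Big\|\E_s\chi_B(s)\,\rho_s^{\Gamma_t}\Big\|_1\leq(2\delta)^{|B|}(1+\delta^2)^{|E|}.
\]
\end{lemma}
\begin{proof}
Let $I=(z^q,y^q,\beta^q)_{q\leq T}$ be a basis state and let $e$ be an edge of colour $p$. Let $\mu_e^I$ be the multiset of the blocks $y^q_p$, taken over those $q\leq t$ for which $(z^q,y^q,\beta^q)$ is active at an endpoint of $e$. Define $\pi_e^I$ in the same way using $q>t$. We regard multisets as functions $\bits^\ell\to\mathbb Z_{\geq0}$. Let
\[
\kappa_e(I)=\sum_{y\in\bits^\ell}\min\{\mu_e^I(y),\pi_e^I(y)\}
\]
be the number of collisions across the cut on the edge $e$.

Transposing a pure state conjugates its amplitudes. So by~\eqref{eq:gauge} we have $\rho_s^{\Gamma_t}=\E_\omega\ketbra{\Psi_{s,\omega}}{\Psi_{s,\omega}}$, where
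\[
\langle I|\Psi_{s,\omega}\rangle=\pm2^{-(n+1)T/2}\prod_{e\in E}\Big((-1)^{s_e|\mu_e^I|}\prod_{y}\omega_e(y)^{\pi^I_e(y)-\mu^I_e(y)}\Big)
\]
and the leading sign depends on neither $s$ nor $\omega$. In particular, $\sigma:=\rho_0^{\Gamma_t}$ is a density matrix with uniform diagonal, and
\[
\langle I|\rho_s^{\Gamma_t}|I'\rangle=\langle I|\sigma|I'\rangle\prod_{e\in E}(-1)^{s_e(|\mu_e^I|-|\mu_e^{I'}|)}.
\]

Because the phases are uniform on the circle, $\langle I|\sigma|I'\rangle$ vanishes unless $\mu_e^I-\pi_e^I=\mu_e^{I'}-\pi_e^{I'}$ as integer-valued functions, for every $e$. The positive part of $\mu_e^I-\pi_e^I$ sums to $|\mu_e^I|-\kappa_e(I)$. So every nonzero entry satisfies
\[
|\mu_e^I|-|\mu_e^{I'}|=\kappa_e(I)-\kappa_e(I')\qquad\text{for all }e\in E.
\]
For $C\subseteq E$, let $\Pi_C$ project onto the basis states $I$ with $\{e:\kappa_e(I)\text{ is odd}\}=C$. We have shown the identity $\rho_s^{\Gamma_t}=\sum_{C,C'}\chi_C(s)\chi_{C'}(s)\,\Pi_C\sigma\Pi_{C'}$. Therefore
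\begin{equation}\label{eq:identity}
\E_s\chi_B(s)\,\rho_s^{\Gamma_t}=\sum_{C\subseteq E}\Pi_C\,\sigma\,\Pi_{C\triangle B}.
\end{equation}

Next, $\Tr(\Pi_C\sigma)$ is at most the probability that a uniform $I$ has $\kappa_e(I)\geq1$ for all $e\in C$. Condition on all the addresses $z^q$ and bits $\beta^q$. Each block $y^q_p$ then contributes to at most one edge, so the events $\kappa_e(I)\geq1$ are independent. By a union bound over pairs of examples, each has probability at most $T^22^{-\ell}=\delta^2$. Thus $\Tr(\Pi_C\sigma)\leq\delta^{2|C|}$, and
\[
\|\Pi_C\sigma\Pi_{C'}\|_1\leq\|\Pi_C\sqrt\sigma\|_2\,\|\sqrt\sigma\,\Pi_{C'}\|_2\leq\delta^{|C|+|C'|}.
\]
The trace norm of~\eqref{eq:identity} is then at most $\sum_C\delta^{|C|+|C\triangle B|}=(2\delta)^{|B|}(1+\delta^2)^{|E|-|B|}$.
\end{proof}

\subsection{Combining the cuts}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Fix a $(k,S)$-limited measurement $\{M,\id-M\}$ and let $R=T/k$. Give each block of $k$ examples its own vector in $\Ft^V$, and define
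\[
F(c^1,\dots,c^R)=\E_\omega\Tr\Big(M\bigotimes_{r=1}^R\psi_{c^r,\omega}^{\otimes k}\Big)=\sum_{A_1,\dots,A_R\subseteq V}\widehat F(A_1,\dots,A_R)\prod_{r=1}^R\chi_{A_r}(c^r).
\]
Each matrix entry of $\psi_{c,\omega}^{\otimes k}$ depends on at most $2k$ bits of $c$. So $\widehat F$ vanishes unless $|A_r|\leq2k$ for all $r$. To a tuple $\vec A=(A_1,\dots,A_R)$ associate the walk $P_0=\emptyset$, $P_r=P_{r-1}\triangle A_r$.

\medskip\noindent\textbf{Step 1: only the parity matters.} We have
\[
F(c,\dots,c)=\sum_{P\subseteq V}W(P)\chi_P(c),\qquad\text{where}\quad W(P)=\sum_{\vec A:\,P_R=P}\widehat F(\vec A).
\]
Since $s\cdot\omega$ is distributed like $\omega$, this function of $c$ is invariant under $c\mapsto c+Ds$, by~\eqref{eq:gauge}. Hence $W(P)=0$ unless $\partial P=\emptyset$. As $G$ is connected, only $P=\emptyset$ and $P=V$ remain. So for any $c$ and $c'$,
\begin{equation}\label{eq:WV}
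|F(c,\dots,c)-F(c',\dots,c')|\leq2|W(V)|.
\end{equation}

\noindent\textbf{Step 2: telescoping.} Let $\theta(P)=1$ if $|P|>a$, and $\theta(P)=0$ otherwise. Then $\theta(\emptyset)=0$ and $\theta(V)=1$. By Step~1,
\begin{equation}\label{eq:tele}
W(V)=\sum_{\vec A}\widehat F(\vec A)\big(\theta(P_R)-\theta(P_0)\big)=\sum_{r=1}^R\sum_{P,P'\subseteq V}\big(\theta(P')-\theta(P)\big)W_r(P,P'),
\end{equation}
where $W_r(P,P')$ is the sum of $\widehat F(\vec A)$ over the tuples with $P_{r-1}=P$ and $P_r=P'$.

\medskip\noindent\textbf{Step 3: bounding one term.} By orthogonality of characters,
\[
W_r(P,P')=\E_{u,u'\in\Ft^V}\chi_P(u)\chi_{P'}(u')\,F(\underbrace{u+u',\dots,u+u'}_{r-1},\,u',\,0,\dots,0).
\]
The expectation is unchanged if we replace $u$ by $u+Ds$ for an independent uniform $s\in\Ft^E$. By~\eqref{eq:gauge}, this inserts a factor $\chi_{\partial P}(s)$ and adds $Ds$ to the vectors of the first $t=(r-1)k$ examples. For fixed $u,u'$, the average over $s$ therefore equals
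\[
\pm\Tr\Big(M\,\E_s\chi_{\partial P}(s)\rho_s\Big)=\pm\Tr\Big(M^{\Gamma_t}\,\E_s\chi_{\partial P}(s)\rho_s^{\Gamma_t}\Big),
\]
with $\rho_s$ as in Lemma~\ref{lem:cut}. Note that $(1+\delta^2)^{|E|}\leq e^{2m\delta^2}\leq2$. Lemmas~\ref{lem:pt} and~\ref{lem:cut} now give the first of the two bounds
\begin{equation}\label{eq:term}
|W_r(P,P')|\leq2^{S+1}(2\delta)^{|\partial P|},\qquad|W_r(P,P')|\leq2^{S+1}(2\delta)^{|\partial P'|}.
\end{equation}
The second follows in the same way by shifting $u'$ and using the cut $t=rk$.

\medskip\noindent\textbf{Step 4: summing.} In a nonzero term of~\eqref{eq:tele} we have $|P\triangle P'|\leq2k$, and exactly one of $P,P'$ has size at most $a$. Call that one $Q$. Then $a-2k<|Q|\leq a$, so $|\partial Q|\geq b$. A given $Q$ arises from at most $2m^{2k}$ ordered pairs $(P,P')$. Since $G$ is connected, each edge set is the boundary of at most two vertex sets. There are at most $(2m)^h$ edge sets of size $h$. Using the bound in~\eqref{eq:term} that involves $Q$, we get
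\[
|W(V)|\leq T\cdot2m^{2k}\cdot2^{S+1}\cdot2\sum_{h\geq b}(4m\delta)^h\leq16\,T\,m^{2k}\,2^S\lambda^b.
\]
Combine this with~\eqref{eq:WV} and apply Lemma~\ref{lem:phase} to both $c$ and $c'$. The latter costs $12\delta\leq\lambda$.
\end{proof}

\subsection{Cycles and tori}

We use two families of graphs. The \emph{doubled cycle} $C_k$ has vertex set $\mathbb Z_{2k+2}$ and two parallel edges between $v$ and $v+1$. These have colours $1,2$ if $v$ is even and $3,4$ if $v$ is odd.

For even $w\geq2$, the \emph{torus} $T_w$ has vertex set $\mathbb Z_w^2$. Each vertex $(r,r')$ has a horizontal edge to $(r,r'+1)$, coloured $1$ or $2$ by the parity of $r'$, and a vertical edge to $(r+1,r')$, coloured $3$ or $4$ by the parity of $r$. For $w=2$ we keep the parallel edges.

\begin{corollary}\label{cor:graphs}
We have
\[
\Delta_{C_k}(k,0,T)\leq132\,(2k+2)^{2k+1}\,T^2\,2^{-\ell/2}
\qquad\text{and}\qquad
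\Delta_{T_w}(1,S,T)\leq2^{10}\,w^8\,T^3\,2^{-(\ell-S/w)/2}.
\]
\end{corollary}
\begin{proof}
For $C_k$, the bound is trivial if $\lambda>1/2$. Otherwise apply Theorem~\ref{thm:hide} with $a=2k$ and $b=1$.

For $T_w$, take $a=w^2/2$. We claim that $|\partial A|\geq2w$ whenever $|A|\in\{a-1,a\}$. Call a row or column \emph{mixed} if it meets both $A$ and its complement. A mixed row or column contains at least two edges of $\partial A$, so the claim holds if all rows or all columns are mixed. Otherwise some row and some column are both unmixed. They intersect, so both lie in $A$ or both lie in its complement. Let $A'$ be the other of these two sets. Then $|A'|\geq w^2/2-1\geq w^2/4$, and every row or column that meets $A'$ is mixed. If $A'$ meets $r$ rows and $r'$ columns, then $|\partial A|\geq2(r+r')\geq4\sqrt{|A'|}\geq2w$. This proves the claim.

Put $\Lambda=16w^4T^22^{-(\ell-S/w)}$. If $\Lambda>1/4$, the stated bound exceeds $1$. Otherwise $\lambda\leq\sqrt\Lambda\leq1/2$ and $2^S\lambda^{2w}=\Lambda^w\leq\Lambda$. Theorem~\ref{thm:hide} with $b=2w$ gives $\sqrt\Lambda+32Tw^4\Lambda$, which is at most the stated bound.
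\end{proof}

We also need the fact that a truly random $g$ makes $f_{c,g}$ unpredictable, whatever the measurement.

\begin{lemma}\label{lem:unpred}
Fix a placement, a vector $c$ and an input $x=(z,y)$ with $\nu(z)=v\in V$. For uniform $g$, any algorithm given $T$ examples of $f_{c,g}$ outputs $f_{c,g}(x)$ with probability at most $1/2+\sqrt{T2^{-\ell}}$.
\end{lemma}
\begin{proof}
Pair up the choices of $g$ by flipping the single bit $g_{e_1(v)}(y_1)$. The two functions in a pair differ at $x$, and they differ only on inputs whose first $y$-block equals $y_1$. By Fact~\ref{fact:close}, the two success probabilities sum to at most $1+\sqrt{2T2^{-\ell}}$.
\end{proof}

\section{Upper bounds with entangled measurements}\label{sec:upper}

We now show how to read the parity $\bigoplus_vc_v$. Both procedures work for \emph{every} $g$. Define
\[
\ket{\gamma_e}=2^{-\ell/2}\sum_{y\in\bits^\ell}(-1)^{g_e(y)}\ket y,\qquad\ket{\phi_v}=(-1)^{c_v}\bigotimes_{p=1}^4\ket{\gamma_{e_p(v)}}.
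\]
After a Hadamard gate on the label, the part of an example of $f_{c,g}$ at an address $z$ with $\nu(z)=v$ is proportional to
\begin{equation}\label{eq:local}
\ket z\otimes\big(\ket0\ket+^{\otimes4\ell}+\ket1\ket{\phi_v}\big),
\end{equation}
where we have moved the label in front of $y$. Let $V_0,V_1$ be the two sides of $G$. Both procedures rely on the fact that $\bigotimes_{v\in V_0}\ket{\phi_v}$ and $\bigotimes_{v\in V_1}\ket{\phi_v}$ each contain every $\ket{\gamma_e}$ exactly once.

\subsection{Reading a cycle with $k+1$ copies}

\begin{lemma}\label{lem:readcycle}
Let $G=C_k$. There is a polynomial-time measurement on the state
\[
\bigotimes_{t=0}^k\frac{\ket0\ket{\phi_{2t}}+\ket1\ket{\phi_{2t+1}}}{\sqrt2}
\]
that outputs $\bigoplus_vc_v$ with probability $2^{-k}$ and otherwise reports failure.
\end{lemma}
\begin{proof}
Measure whether the $k+1$ leading qubits are all equal, and report failure if they are not. With probability $2^{-k}$ we are left with
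\[
\frac1{\sqrt2}\Big(\ket{0^{k+1}}\bigotimes_t\ket{\phi_{2t}}+\ket{1^{k+1}}\bigotimes_t\ket{\phi_{2t+1}}\Big).
\]
Controlled on the first qubit, permute the $\ell$-qubit registers so that each $\ket{\gamma_e}$ has the same position in both branches. These registers then factor out. Up to a global sign, the leading qubits are in the state $(\ket{0^{k+1}}+\chi_V(c)\ket{1^{k+1}})/\sqrt2$. Measuring $X^{\otimes(k+1)}$ returns $\chi_V(c)$.
\end{proof}

\subsection{Reading a torus with nearly optimal memory}

\begin{lemma}\label{lem:readtorus}
Let $G=T_w$, and suppose that $\Pr_z[\nu(z)=v]\geq p_0$ for all $v$ and that $\nu$ is computable in polynomial time. There is an algorithm with $w\ell+n$ qubits of memory that, given examples of $f_{c,g}$, outputs $\bigoplus_vc_v$ with probability at least $4/5$ in time $\poly(n,w,1/p_0)$.
\end{lemma}
\begin{proof}
Measure the address of an example, and discard the example unless $\nu(z)=v$. By~\eqref{eq:local}, Hadamard and $Z$ gates on the label then yield
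\[
\ket{\xi_v}=\frac{\ket0\ket+^{\otimes4\ell}-\ket1\ket{\phi_v}}{\sqrt2}.
\]
The reflection $\id-2\ketbra{\xi_v}{\xi_v}$ maps $\ket0\ket+^{\otimes4\ell}$ to $\ket1\ket{\phi_v}$, including its sign. Reflecting about $\ket\beta\ket{\xi_v}$ performs the same map, controlled on an additional qubit being $\beta$. We first describe the algorithm with exact reflections.

The memory consists of a control qubit, a flag qubit and $w+7$ registers of $\ell$ qubits. This is at most $w\ell+n$ qubits. A register is \emph{blank} if it holds $\ket+^{\otimes\ell}$. We visit the vertices row by row. When the visited set is $A$, let $\partial_\beta A$ consist of the edges of $\partial A$ whose endpoint in $A$ lies in $V_\beta$.

We claim that $|\partial_\beta A|\leq w+3$. At most $w/2$ of these edges go up from the first row. At most two are horizontal. The rest go down from the last visited vertex of a column. These vertices form at most two horizontal segments, along which the sides alternate, so at most $w/2+1$ of them lie in $V_\beta$.

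We maintain the state
\begin{equation}\label{eq:invariant}
\frac1{\sqrt2}\sum_{\beta\in\bits}\chi_{A\cap V_\beta}(c)\,\ket\beta\ket0\otimes\bigotimes_{e\in\partial_\beta A}\ket{\gamma_e}\otimes\ket{\text{blank registers}}.
\end{equation}
The position of each $\ket{\gamma_e}$ in each branch is known classically, so the two branches can be rearranged separately by controlled swaps. Initially $A=\emptyset$ and the control is $\ket+$. To visit a vertex $v\in V_\beta$, do the following.
\begin{enumerate}
\item Rearrange both branches so that the first four registers are blank. This is possible by the claim.
\item Reflect the control, the flag and these four registers about $\ket\beta\ket{\xi_v}$. Then flip the flag if the control is $\beta$. This creates $\ket{\phi_v}$ in branch $\beta$ and leaves the other branch unchanged.
\item For each edge $e$ between $v$ and $A$, both branches now contain $\ket{\gamma_e}$, since the other endpoint of $e$ lies in $V_{1-\beta}$. Move it to the same register in both branches. That register factors out, and we reset it to blank.
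\end{enumerate}
This restores~\eqref{eq:invariant} for $A\cup\{v\}$. When $A=V$, the control is $(\ket0+\chi_V(c)\ket1)/\sqrt2$ up to a global sign. We measure it in the Hadamard basis.

Finally, implement each of the $w^2$ reflections by Theorem~\ref{thm:lmr} with error $1/(10w^2)$. This uses $O(w^4)$ states $\ket{\xi_v}$ in total, one at a time, and needs no further memory between examples. The expected number of examples is $O(w^4/p_0)$. We abort after ten times this bound, which happens with probability at most $1/10$. The total failure probability is at most $1/5$.
\end{proof}

\section{Separations for efficient learning}\label{sec:sep}

In this section we assume that quantum-secure one-way functions exist, and we fix $\PRF$ as in Theorem~\ref{thm:prf}.

\subsection{The concept classes}

Let $\vec G=(G_1,\dots,G_\ell)$ be a sequence of doubled cycles or tori. Suppose that $G_j$ has $m_j\leq2^{2\ell}$ vertices, numbered from $0$. Split an address as $z=(z_1,z_2,z_3)\in\bits^\ell\times\bits^\ell\times\bits^{2\ell}$. If $z_1\neq0^\ell$, the address determines
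\begin{itemize}
\item a \emph{level} $j$, the position of the first $1$ in $z_1$;
\item an \emph{index} $i=z_2\bmod\ell$;
\item a \emph{vertex} $v=z_3\bmod m_j$ of $G_j$.
\end{itemize}
Level $j$ has probability $2^{-j}$, and each triple $(j,i,v)$ has probability at least $2^{-j}/(4\ell m_j)$.

A concept is specified by keys $K=(K_1,\dots,K_\ell)$, each in $\bits^\ell$. Put $K_0=0^\ell$, and write $K_j[i]$ for bit $i$ of $K_j$. Define $f_K(z,y)=0$ if $z_1=0^\ell$, and otherwise
\begin{equation}\label{eq:concept}
f_K(z,y)=\big(K_{j-1}[i]\cdot\mathbf 1[v=0]\big)\oplus\bigoplus_{p=1}^4\PRF_{K_j}\big(i,e_p(v),y_p\big).
\end{equation}
Here the edges are those of $G_j$, and the argument of $\PRF$ is encoded injectively in $n$ bits. Let $\Cc(\vec G)=\{f_K\}_K$. Each $f_K$ has a circuit of polynomial size. A \emph{random concept} is $f_K$ for uniform~$K$.

On the addresses of level $j$ and index $i$, the function $f_K$ has the form~\eqref{eq:gadget}, with graph $G_j$ and parity $K_{j-1}[i]$. We say that a learner \emph{reads level $j$} if it finds these $\ell$ parities.

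\begin{fact}\label{fact:read}
A learner that reads levels $2,\dots,J+1$ can output a circuit with error at most $2^{-J}$.
\end{fact}
\begin{proof}
It knows $K_0,\dots,K_J$, so it can evaluate~\eqref{eq:concept} on levels $1,\dots,J$. These levels have total probability $1-2^{-J}$.
\end{proof}

To reach error $\eps$ we take $J=\lceil\log(1/\eps)\rceil$. If $J\geq\ell$, there is no level $J+1$. But then $2^n\leq(2/\eps)^8$, and the whole truth table can be found in time $\poly(1/\eps)$ by computational-basis measurements or diagonal $\Qstat$ queries. We ignore this case below.

\subsection{Hardness of learning}

\begin{lemma}\label{lem:hard}
Let $\A$ be a polynomial-size $(k,S)$-limited learner for $\Cc(\vec G)$ that uses $T-k$ examples, and let $J=J(n)\geq1$. Suppose that for every constant $C$, the quantity
\[
\max_{J<j\leq C\log n}\Delta_{G_j}(k,S,T)
\]
is negligible, where an empty maximum is $0$. Then $\A$ has error at least $2^{-J}-\negl(n)$.
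\end{lemma}
\begin{proof}
Consider the following test on $T$ examples. Run $\A$ on the first $T-k$ examples to obtain $h$. Measure the last example in the computational basis to obtain $(x,f(x))$, and accept if $h(x)\neq f(x)$. The test has polynomial size and is $(k,S)$-limited. On a random concept, its acceptance probability is the error of $\A$.

Fix a constant $\alpha>0$ and let $L=\lceil\log(2T)+2\alpha\log n\rceil$. Then $L=O(\log n)$, so $L<\ell$. We show that the error is at least $2^{-J}-2n^{-\alpha}-\negl(n)$, which suffices because $\alpha$ is arbitrary. This bound is trivial if $J>L$, so assume $J\leq L$. We change the function given to the test in stages.

First set the function to $0$ on all levels above $L$. By Fact~\ref{fact:close}, the acceptance probability changes by at most $\sqrt{2T2^{-L}}\leq n^{-\alpha}$. Then, for $j=L,L-1,\dots,J$ in this order, make two changes.

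\medskip\noindent\textbf{(a) Replace $\PRF_{K_j}$ on level $j$ by a uniformly random function.} At this point $K_j$ is used only as the key of $\PRF$. Its one other occurrence was on level $j+1$. That occurrence was removed by the truncation if $j=L$, and by change~(b) for level $j+1$ otherwise.

A distinguisher with oracle access to $\PRF_{K_j}$ or to a random function can therefore sample the other keys, prepare the $T$ examples with $O(T)$ superposition queries, and run the test. It simulates the random functions already placed on levels $j+1,\dots,L$ by $O(T)$-wise independent functions. By Theorem~\ref{thm:prf}, the acceptance probability changes negligibly. The bound is uniform in $j$, since the distinguisher may be given the worst $j$ as advice.

\medskip\noindent\textbf{(b) If $j>J$, replace the bits $K_{j-1}[i]$ on level $j$ by $0$, one index $i$ at a time.} Fix $i$. Condition on all keys and all values of the random functions, except for the values $g_e(y)$ that the random function of level $j$ takes at the points $(i,e,y)$. These values are uniform, and they are used only on addresses of level $j$ and index $i$. So the functions before and after the change are $f_{c,g}$ and $f_{0,g}$, for one fixed placement of $G_j$ and one fixed $c$. The acceptance probability changes by at most $\Delta_{G_j}(k,S,T)$.

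\medskip
There are $O(n\log n)$ changes, and their total effect is negligible. In the final function, levels $J,\dots,L$ use uniformly random functions that are independent of everything else. Fix an input $x$ on one of these levels and condition as in~(b). By Lemma~\ref{lem:unpred}, $h(x)$ is wrong with probability at least $1/2-\sqrt{T2^{-\ell}}$. These levels have total probability $2^{1-J}-2^{-L}$. So the test finally accepts with probability at least $2^{-J}-n^{-\alpha}-\negl(n)$. Subtracting the cost of the truncation and of the changes gives the required bound.
\end{proof}

\subsection{Proofs of the main results}

\begin{theorem}[Result~\ref{res:k}]\label{thm:k}
Let $k\geq1$ be a constant and let $G_j=C_k$ for all $j$. Then $\Cc(\vec G)$ can be learned to error $\eps$ in time $\poly(n,1/\eps)$ from $(k+1)$-copy $\Qstat$ queries. Every polynomial-size $(k,0)$-limited learner has error at least $1/2-\negl(n)$.
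\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:hard} with $J=1$, together with Corollary~\ref{cor:graphs}.

For the upper bound, fix a level $j$ and an index $i$, and number $k+1$ examples by $t=0,\dots,k$. Write $z_3=2z_3'+\beta$ with $\beta\in\bits$, so that the vertex is $2(z_3'\bmod(k+1))+\beta$. On example $t$, measure all address bits except $\beta$, and measure the label in the Hadamard basis. Call the outcome \emph{good} if the level is $j$, the index is $i$, $z_3'\equiv t\pmod{k+1}$ and the label is $\ket-$. This has probability at least $2^{-j}/(8\ell(k+1))$. By~\eqref{eq:local}, it leaves the state $(\ket0\ket{\phi_{2t}}+\ket1\ket{\phi_{2t+1}})/\sqrt2$.

If all $k+1$ outcomes are good, apply Lemma~\ref{lem:readcycle}. Output $+1$ or $-1$ according to whether the parity found is $0$ or $1$, and output $0$ after any failure. This defines an efficiently measurable observable of norm at most $1$. Its expectation is $(-1)^{K_{j-1}[i]}\,p$ for some
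\[
p\geq p_j:=\Big(\frac{2^{-j}}{16\ell(k+1)}\Big)^{k+1}.
\]
One query of tolerance $p_j/2$ reveals $K_{j-1}[i]$. For $j\leq\lceil\log(1/\eps)\rceil+1$ we have $1/p_j\leq\poly(n,1/\eps)$, and Fact~\ref{fact:read} finishes the proof.
\end{proof}

\begin{theorem}[Result~\ref{res:thr}]\label{thm:thr}
Let $w=w(n)\geq2$ be even, polynomially bounded and efficiently computable, and let $G_j=T_w$ for all $j$. Then $\Cc(\vec G)$ can be learned to error $\eps$ in time $\poly(n,1/\eps)$ with $w\ell+n$ qubits of memory. If $S\leq w(\ell-\log^2n)$, every polynomial-size $(1,S)$-limited learner has error at least $1/2-\negl(n)$.
\end{theorem}
\begin{proof}
Read each bit of levels $2,\dots,\lceil\log(1/\eps)\rceil+1$ using Lemma~\ref{lem:readtorus} with $p_0=2^{-j}/(4\ell w^2)$, and take the majority of $O(n)$ runs. The runs are sequential and reuse the same memory. Then apply Fact~\ref{fact:read}.

For the lower bound, Corollary~\ref{cor:graphs} gives $\Delta_{T_w}(1,S,T)\leq2^{10}w^8T^32^{-(\log^2n)/2}$. This is negligible for polynomial $T$, so Lemma~\ref{lem:hard} applies with $J=1$.
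\end{proof}

\begin{theorem}[Result~\ref{res:acc}]\label{thm:acc}
Let $G_j=T_{2^j}$. Then $\Cc(\vec G)$ can be learned to error $\eps$ in time $\poly(n,1/\eps)$. For every polynomial $S(n)\geq2n$, it can be learned to error $n/S$ in polynomial time with $S$ qubits of memory, and every polynomial-size $(1,S)$-limited learner has error at least $n/(16S)-\negl(n)$.
\end{theorem}
\begin{proof}
As in the previous proof, level $j$ can be read in time $\poly(n,2^j)$ with $2^j\ell+n$ qubits of memory. With Fact~\ref{fact:read}, this gives the first claim.

Let $j_0$ be the largest integer with $2^{j_0}\ell+n\leq S$. Then $2^{j_0+1}\ell>S-n\geq S/2$, so $2^{j_0}>2S/n$. Reading levels $2,\dots,j_0$ takes polynomial time and gives error at most $2^{1-j_0}<n/S$.

Now let $J$ be the least integer with $2^J\ell\geq S$. Then $J\geq1$ and $2^J<2S/\ell=16S/n$. For $j>J$ we have $S/2^j\leq\ell/2$. So for $J<j\leq C\log n$, Corollary~\ref{cor:graphs} gives $\Delta_{G_j}(1,S,T)\leq2^{10}n^{8C}T^32^{-\ell/4}$, which is negligible. By Lemma~\ref{lem:hard}, the error is at least $2^{-J}-\negl(n)\geq n/(16S)-\negl(n)$.
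\end{proof}

\section{Further applications}\label{sec:app}

\subsection{Exact learning}

With a random oracle a key can be hidden under itself, and a single level suffices. Let $H:\bits^\ell\times\bits^n\to\bits$ be an oracle, and let $w$ be as in Theorem~\ref{thm:thr}. An address determines an index $i=z_2\bmod\ell$ and a vertex $v=z_3\bmod w^2$ of $T_w$. For $K\in\bits^\ell$ define
\[
f^H_K(z,y)=\big(K[i]\cdot\mathbf 1[v=0]\big)\oplus\bigoplus_{p=1}^4H\big(K,(i,e_p(v),y_p)\big).
\]

\begin{theorem}
For every $H$, the class $\{f_K^H\}_K$ can be exactly learned in polynomial time with $w\ell+n$ qubits of memory.

Conversely, fix $0<\alpha\leq1$ and let $H$, $K$ and $x$ be uniform. Consider a computationally unbounded algorithm with $S\leq(1-\alpha)w\ell$ qubits of memory. Suppose that it receives $x$ and $T$ examples of $f^H_K$, makes $Q$ quantum queries to $H$, and outputs $f_K^H(x)$ with probability at least $0.51$. Then $T+Q\geq2^{\Omega(\alpha n)}$.
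\end{theorem}
\begin{proof}
Lemma~\ref{lem:readtorus} and majority voting recover every bit of $K$. This proves the first claim.

For the second, let $g=H(K,\cdot)$, and obtain $H'$ from $H$ by resampling its values on $X=\{K\}\times\bits^n$. Then $K$, $g$ and $H'$ are independent and uniform, and $f_K^H$ depends only on $K$ and $g$. Suppose that the algorithm is given the oracle $H'$ in place of $H$. By Lemma~\ref{lem:unpred}, it then succeeds with probability at most $1/2+\sqrt{T2^{-\ell}}$.

Let $p$ be the probability that measuring a uniformly chosen query of this run gives a point of $X$. For fixed $H'$, $K$ and $x$, this experiment is a test with $S$ qubits of memory that does not depend on $g$. So replacing the $\ell$ hidden bits $K[i]$ by zeros, one at a time, changes $p$ by at most $\ell\,\Delta_{T_w}(1,S,T)$. After the replacement the run is independent of $K$. Hence, by Corollary~\ref{cor:graphs},
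\[
p\leq2^{-\ell}+2^{10}\,\ell\,w^8\,T^3\,2^{-\alpha\ell/2}.
\]

Apply Theorem~\ref{thm:o2h} to the procedure that is given $x$ and the truth table of $f^H_K$, prepares the examples, runs the algorithm and checks its answer. The success probability with the true oracle is at most $1/2+\sqrt{T2^{-\ell}}+2Q\sqrt p$. Since $w$ is polynomial, this is below $0.51$ unless $T+Q\geq2^{\Omega(\alpha n)}$.
\end{proof}

\subsection{Quantum versus classical examples}

\begin{corollary}
If quantum-secure one-way functions exist, some class of polynomial-size circuits is efficiently $\PAC$ learnable from uniform quantum examples, but is not weakly learnable in quantum polynomial time from uniform classical examples.
\end{corollary}
\begin{proof}
Classical examples are obtained by measuring quantum examples in the computational basis. So any learner that uses only classical examples is $(1,0)$-limited. Apply Theorem~\ref{thm:k} with $k=1$.
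\end{proof}

\subsection{Classification noise}

In the noise model of~\cite{BJ,AHS}, the label $\ket{f(x)}$ is replaced by $\sqrt{1-\eta}\,\ket{f(x)}+\sqrt\eta\,\ket{f(x)\oplus1}$.

\begin{corollary}
Let $\eta<1/2$ be known. The upper bounds in Theorems~\ref{thm:k}, \ref{thm:thr} and~\ref{thm:acc} hold for noisy examples, with the same memory or number of jointly measured copies, and with an overhead of $\poly(1/(1-2\eta))$ in time and inverse tolerance.
\end{corollary}
\begin{proof}
The noisy label equals $a_+\ket++(-1)^{f(x)}a_-\ket-$, where $a_\pm=(\sqrt{1-\eta}\pm\sqrt\eta)/\sqrt2$. Apply to it a two-outcome measurement with Kraus operator $(a_-/a_+)\ketbra{+}{+}+\ketbra{-}{-}$ for success. On success the state is exactly $\ket{\psi_f}$. The success probability is
\[
2a_-^2=1-\sqrt{1-(1-2\eta)^2}\geq(1-2\eta)^2/2.
\]
Each learner applies this filter to every example and treats a failure like an example with an unwanted address.
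\end{proof}

\end{document}
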